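\documentclass[12pt,a4paper,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bPsi}{\mathbf{\Psi}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bi}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vc}{vec}
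\DeclareMathOperator{\vech}{vech}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{An elementary proof of posterior propriety in the generalized multivariate random effects model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Bodnar and Bodnar on posterior propriety in the elliptically contoured random effects model with $n$ studies and $p$ outcomes. The theorem states that the posterior is proper for $n\ge p$ under the Jeffreys prior and for $n\ge p+1$ under the Berger and Bernardo reference prior. We replace the between-study covariance matrix $\bPsi$ by $\bT=(\bI+\bPsi)^{-1/2}$ and use Hadamard's inequality to show that the marginal posterior kernel of $\bT$ is a bounded function on a bounded set. Neither the closed form of the Fisher information matrix nor the theory of matrix-variate integrals is needed. The argument also removes an inequality previously imposed on the density generator and allows for correlated studies.
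\end{abstract}

\noindent{\small\textbf{\textit{Keywords}:} Multivariate meta-analysis; posterior propriety; reference prior; Jeffreys prior; elliptically contoured distribution; Hadamard's inequality}

\section{Introduction}

The random effects model is the usual means of pooling studies whose results differ by more than their reported uncertainties can explain. The number of studies is often small, so that the prior matters and noninformative priors are attractive. Since such priors are typically improper, one has to know how many studies are required for the posterior to exist.

For a single outcome, \citet{BLE} obtained the reference prior of the elliptically contoured random effects model and proved that it yields a proper posterior. For $p$ normally distributed outcomes with identity within-study covariance matrices, \citet{BST} treated a broad class of priors by integrating over the eigenvalues and eigenvectors of the between-study covariance matrix $\bPsi$. They found, in particular, that $n\ge p+1$ studies suffice for the prior $\det(\bI+\bPsi)^{-(p+1)/2}$ combined with a constant prior on the mean.

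The multivariate elliptical model with unequal within-study matrices was analysed by \citet{BB}, to whose arXiv version we refer throughout. Their Theorem~4 establishes propriety for $n\ge p$ under the Jeffreys prior and for $n\ge p+1$ under the reference prior, provided that the density generator is non-increasing and that a constant $J_2$ associated with it does not exceed $pn(pn+2)/4$. We know of no proof other than theirs. It starts from a closed form of the Fisher information matrix, derived with duplication and commutation matrices. It then uses a monotonicity lemma for Kronecker products, a determinant identity for the duplication matrix, the completion of the square around a weighted mean, the log-concavity of the determinant and, finally, the convergence criterion for the matrix-variate beta integral of type~II.

This paper makes two contributions. First, we prove the theorem without any of these ingredients. In terms of $\bT=(\bI+\bPsi)^{-1/2}$, whose eigenvalues lie in $(0,1)$, the marginal posterior kernel is at most a constant times $\det(\bT)^{n-p}$ under the Jeffreys prior and $\det(\bT)^{n-p-1}$ under the reference prior. The two conditions on $n$ say exactly that these exponents are non-negative. Second, the assumptions are weakened. The bound on $J_2$ is not needed, the within-study matrix need not be block-diagonal, and a bounded density generator serves as well as a non-increasing one.

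Several ideas are borrowed. The comparison of the within-study matrices with a multiple of the identity, which we apply from both sides, and the use of monotonicity to bound the likelihood come from \citet{BB}. Bounded shrinkage parameters such as $\bT^2$ are familiar in normal hierarchical models (see, e.g., \citet{EM}, \citet{ML}), and Hadamard's inequality is a standard way to bound an information determinant. What we add is the choice of the square root $\bT$, for which the posterior kernel stays bounded down to the smallest sample sizes in the theorem.

Section~\ref{sec:model} defines the model and the priors, and Section~\ref{sec:posterior} contains the proof of propriety. Examples follow in Section~\ref{sec:families} and concluding remarks in Section~\ref{sec:sum}. The appendix (Section~\ref{sec:app}) proves two auxiliary statements, on which the main proof does not depend.

\section{Model and noninformative priors}\label{sec:model}

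Let $\bX=(\bx_1,\ldots,\bx_n)$ be the $p\times n$ data matrix and let $N=pn$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\bi$ for the vector of $n$ ones. Inequalities between symmetric matrices refer to the positive semidefinite order. The generalized multivariate random effects model has the density
\begin{equation}\label{model}
p(\bX|\bmu,\bPsi)=\frac{f(|\bz|^2)}{\sqrt{\det(\bV)}},\qquad
\bV=\bI_n\otimes\bPsi+\bU,\qquad
\bz=\bV^{-1/2}\vc(\bX-\bmu\bi^\top).
\end{equation}
The parameters are $\bmu\in\R^p$ and the $p\times p$ matrix $\bPsi\ge\bO$, while $\bU$ is a known positive definite $N\times N$ matrix. The setting of \citet{BB} is $\bU=\diag(\bU_1,\ldots,\bU_n)$, where $\bV$ is block-diagonal with blocks $\bPsi+\bU_i$.

The density generator $f:[0,\infty)\to[0,\infty)$ satisfies $\int_{\R^N}f(|\bz|^2)\,d\bz=1$ and is locally absolutely continuous on $(0,\infty)$. Under the model, $\bz$ has the density $f(|\bz|^2)$ for all values of the parameters. With $R=|\bz|$ and $g=f'/f$ on $\{f>0\}$, we assume that
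\begin{equation}\label{J}
J_i=\E\left(R^{2i}g(R^2)^2\right)<\infty,\qquad i=1,2.
\end{equation}
These are also the standing assumptions of \citet{BB}, where absolute continuity is used implicitly in an integration by parts.

\subsection{The Jeffreys prior and the Berger and Bernardo reference prior}

The scores, that is, the derivatives of $\log p(\bX|\bmu,\bPsi)$ when $\bmu$ moves in a direction $\bh$ or $\bPsi$ moves in a symmetric direction $\bH$, are
\begin{align}
s_1(\bh)&=-2g(R^2)\,\bw^\top\bz, &\bw&=\bV^{-1/2}(\bi\otimes\bh),\label{s1}\\
s_2(\bH)&=-\tfrac12\tr(\bA)-g(R^2)\,\bz^\top\bA\bz, &\bA&=\bV^{-1/2}(\bI_n\otimes\bH)\bV^{-1/2}.\label{s2}
\end{align}
The second formula uses $d\log\det(\bV)=\tr(\bV^{-1}d\bV)$ and $d(\bV^{-1})=-\bV^{-1}(d\bV)\bV^{-1}$.

By definition, the Fisher information matrix $\bF$ is the matrix of second moments of the scores along the coordinate directions of $(\bmu,\vech\bPsi)$, where $\vech\bPsi$ lists the entries on and below the diagonal. Let $\bF_{11}$ and $\bF_{22}$ be its diagonal blocks for $\bmu$ and $\bPsi$. The Jeffreys prior \citep{Jef} and the reference prior \citep{BeBe} considered by \citet{BB} are
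\begin{equation}\label{priors}
\pi_J(\bPsi)=\sqrt{\det(\bF)}\qquad\text{and}\qquad \pi_R(\bPsi)=\sqrt{\det(\bF_{22})}.
\end{equation}
Both are constant in $\bmu$. We use the same definitions for a general $\bU$.

Theorem~\ref{th:F}, which is Theorem~1 of \citet{BB}, gives the explicit form of these priors. It is not used in the proof of propriety. We derive it in the appendix so that the reader can confirm that the priors in the two papers coincide.

\begin{theorem}\label{th:F}
Let $\bU=\diag(\bU_1,\ldots,\bU_n)$, $\bW_i=(\bPsi+\bU_i)^{-1}$ and $\bW=\sum_{i=1}^n\bW_i$. Then $\bF=\diag(\bF_{11},\bF_{22})$ with $\bF_{11}=(4J_1/N)\bW$ and
\[
\bF_{22}=\bG_p^\top\left[\frac{2J_2}{N(N+2)}\sum_{i=1}^n\bW_i\otimes\bW_i
+\left(\frac{J_2}{N(N+2)}-\frac14\right)\vc(\bW)\vc(\bW)^\top\right]\bG_p,
\]
where $\bG_p$ is defined by $\vc\bH=\bG_p\vech\bH$ for symmetric $\bH$.
\end{theorem}

\section{Posterior}\label{sec:posterior}

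The posterior under a prior $\pi$ is proper if its kernel $p(\bX|\bmu,\bPsi)\pi(\bPsi)$ has a finite integral over $(\bmu,\bPsi)$. The singular matrices $\bPsi$ form a null set, and the others are parametrized smoothly and one-to-one by
\[
\bPsi=\bT^{-2}-\bI,\qquad \bT\in\mathcal{T}=\{\bT=\bT^\top:\ \bO<\bT<\bI\}.
\]
We equip the symmetric matrices with the inner product $\tr(\bK\bK')$ and the corresponding Lebesgue measure $d\bT$. The set $\mathcal{T}$ is bounded and therefore has finite measure.

Let $\tilde\pi_J(\bT)$ and $\tilde\pi_R(\bT)$ be the densities of the priors with respect to $d\bmu\,d\bT$. A reparametrization with Jacobian matrix $\mathbf{L}$ turns $\bF_{22}$ into $\mathbf{L}^\top\bF_{22}\mathbf{L}$ and so multiplies $\sqrt{\det(\bF_{22})}$ by $|\det(\mathbf{L})|$. The same holds for $\sqrt{\det(\bF)}$. Hence $\tilde\pi_J$ and $\tilde\pi_R$ are again given by \eqref{priors}, with the scores now taken with respect to $(\bmu,\bT)$ along orthonormal bases. This is the usual invariance of Jeffreys' rule. The determinants do not depend on which orthonormal bases are used, so these may be chosen separately for each $\bT$.

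\subsection{Propriety}

Theorem~4 of \citet{BB} is the special case of Theorem~\ref{th:main} in which $\bU$ is block-diagonal and $J_2\le N(N+2)/4$.

\begin{theorem}\label{th:main}
In model \eqref{model}, let $f$ be non-increasing. Then, for every data matrix $\bX$,
\begin{enumerate}
\item the Jeffreys prior $\pi_J$ yields a proper posterior if $n\ge p$;
\item the reference prior $\pi_R$ yields a proper posterior if $n\ge p+1$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}:]
The letter $C$ denotes finite constants that depend only on $p$, $n$, $f$ and $\bU$. Choose $c\ge1$ with $c^{-1}\bI\le\bU\le c\bI$. Since $\bPsi\ge\bO$ and $\bT^{-2}=\bPsi+\bI$, we have $c^{-1}\bV\le\bI_n\otimes\bT^{-2}\le c\bV$. Thus $\bM=\bV^{-1/2}(\bI_n\otimes\bT^{-1})$ satisfies $c^{-1}\bI\le\bM\bM^\top\le c\bI$, that is,
\begin{equation}\label{M}
\bV^{-1/2}=\bM(\bI_n\otimes\bT)\qquad\text{with}\qquad \|\bM\|,\ \|\bM^{-1}\|\le\sqrt{c}.
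\end{equation}

\emph{The likelihood.} By \eqref{M}, $\det(\bV)^{-1/2}\le C\det(\bT)^n$ and $|\bz|\ge|\by|$, where $\by=\bT(\bx_1-\bmu)/\sqrt c$. As $f$ is non-increasing, the substitution $\bmu\mapsto\by$ gives
\begin{equation}\label{lik}
\int_{\R^p}p(\bX|\bmu,\bPsi)\,d\bmu\le C\det(\bT)^{n-1}\int_{\R^p}f(|\by|^2)\,d\by\le C\det(\bT)^{n-1}.
\end{equation}
The last integral is finite because, in polar coordinates,
\[
\int_0^\infty r^{p-1}f(r^2)\,dr\le f(0)+\int_1^\infty r^{N-1}f(r^2)\,dr<\infty .
\]

\emph{The priors.} From \eqref{s1} and \eqref{s2},
\[
|s_1(\bh)|\le2R\,|g(R^2)|\,|\bw|,\qquad |s_2(\bH)|\le\left(N/2+R^2|g(R^2)|\right)\|\bA\| ,
\]
where $\bw=\bM(\bi\otimes\bT\bh)$ and $\bA=\bM(\bI_n\otimes\bT\bH\bT)\bM^\top$. Hence \eqref{J} and \eqref{M} yield
\begin{equation}\label{scores}
\E\left(s_1(\bh)^2\right)\le C|\bT\bh|^2,\qquad \E\left(s_2(\bH)^2\right)\le C\|\bT\bH\bT\|^2 .
\end{equation}
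The score for $\bT$ in a symmetric direction $\bK$ is $s_2(\bH)$, where $\bH$ is the derivative of $\bT^{-2}$ in that direction. By the product rule,
\[
\bT\bH\bT=-(\bK\bT^{-1}+\bT^{-1}\bK).
\]

Fix $\bT$, with orthonormal eigenvectors $\bv_1,\ldots,\bv_p$ and eigenvalues $t_1,\ldots,t_p\in(0,1)$. For $\bmu$ we use the basis $\bv_j$. For $\bT$ we use the orthonormal basis $\bK_{jk}\propto\bv_j\bv_k^\top+\bv_k\bv_j^\top$, $j\le k$. Then $\|\bK_{jk}\|\le1$ and
\[
|\bT\bv_j|=t_j,\qquad \bK_{jk}\bT^{-1}+\bT^{-1}\bK_{jk}=\left(t_j^{-1}+t_k^{-1}\right)\bK_{jk}.
\]
By \eqref{scores}, the diagonal entries of the information matrix in these bases are at most $Ct_j^2$ and $C(t_j^{-1}+t_k^{-1})^2$, respectively. Hadamard's inequality states that the determinant of a positive semidefinite matrix is at most the product of its diagonal entries. Since
\[
\prod_{j\le k}\left(t_j^{-1}+t_k^{-1}\right)\le\prod_{j}\frac{2}{t_j}\prod_{j<k}\frac{2}{t_jt_k}=2^{p(p+1)/2}\det(\bT)^{-p},
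\]
its application to the block for $\bT$ and to the whole matrix gives
\begin{equation}\label{priorbound}
\tilde\pi_R(\bT)\le C\det(\bT)^{-p},\qquad \tilde\pi_J(\bT)\le C\det(\bT)^{1-p}.
\end{equation}

\emph{Conclusion.} By \eqref{lik} and \eqref{priorbound}, the marginal posterior kernel of $\bT$ is at most $C\det(\bT)^{n-p}$ under the Jeffreys prior and at most $C\det(\bT)^{n-p-1}$ under the reference prior. The exponent is non-negative in each case of the theorem, and $0<\det(\bT)<1$. The kernel is therefore bounded on the bounded set $\mathcal{T}$, and so it is integrable.
\end{proof}

Monotonicity of $f$ was used only in \eqref{lik}, where a monotone majorant is enough. Lemma~\ref{lem}, proved in the appendix, provides one.

\begin{lemma}\label{lem}
For $u>0$ let $\bar f(u)=\int_u^\infty|f'(v)|\,dv$. Then $f(u)\le\bar f(u)$ and $\int_{\R^N}\bar f(|\bz|^2)\,d\bz<\infty$. Moreover, $\E(R^2g(R^2))=-N/2$.
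\end{lemma}

\begin{corollary}\label{cor}
Theorem~\ref{th:main} remains true if $f$ is assumed to be bounded instead of non-increasing.
\end{corollary}

\begin{proof}[Proof of Corollary \ref{cor}:]
Put $f_*(0)=\sup f$ and $f_*(u)=\min\{\sup f,\bar f(u)\}$ for $u>0$. Then $f_*$ is finite and non-increasing, $f\le f_*$, and $f_*(|\bz|^2)$ is integrable over $\R^N$. Hence \eqref{lik} holds with $f_*$ in its middle term, and the rest of the proof is unchanged.
\end{proof}

\section{Several families of elliptical distributions}\label{sec:families}

\subsection{Normal and power exponential models}

Let $f(u)\propto\exp(-u^\beta/2)$ with $\beta\ge1$, where $\beta=1$ is the normal model. This generator is decreasing and satisfies \eqref{J}, so Theorem~\ref{th:main} applies. Here $-R^2g(R^2)/\beta=R^{2\beta}/2$ has the gamma distribution with shape $N/(2\beta)$ and scale one, which gives $J_2=N(N+2\beta)/4$. The earlier condition $J_2\le N(N+2)/4$ thus excluded every $\beta>1$.

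\subsection{$t$ model}

For $f(u)\propto(1+u/d)^{-(N+d)/2}$ with $d>0$, we have $g(u)=-(N+d)/(2(d+u))$. Both $ug(u)^2$ and $u^2g(u)^2$ are bounded, so Theorem~\ref{th:main} applies without any computation of $J_2$.

\subsection{Kotz type model}

Let $f(u)\propto u^ae^{-u}$ with $a>1-N/2$. Then $R^2$ has the gamma distribution with shape $N/2+a>1$ and $R^2g(R^2)=a-R^2$, so \eqref{J} holds. For $a>0$ the generator is bounded but not monotone, and Corollary~\ref{cor} applies.

The same family shows that $f(0)=\infty$ cannot be admitted in a statement about every data matrix. Take $N>p+2$, $a=-p/2$ and $\bx_1=\cdots=\bx_n$. For each $\bPsi$, the likelihood is of exact order $|\bmu-\bx_1|^{-p}$ near $\bx_1$ and is not integrable in $\bmu$.

\section{Summary}\label{sec:sum}

Posterior propriety in the generalized multivariate random effects model follows from two estimates in the parameter $\bT=(\bI+\bPsi)^{-1/2}$. The likelihood integrated over the mean is at most a constant times $\det(\bT)^{n-1}$, while the reference prior and the Jeffreys prior are at most constants times $\det(\bT)^{-p}$ and $\det(\bT)^{1-p}$. The sample size conditions of \citet{BB} are obtained by adding the exponents. They suffice for every positive definite within-study matrix and every bounded density generator that meets the standing assumptions of Section~\ref{sec:model}.

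\section{Appendix}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{lem}:]
In polar coordinates, $\int_{\R^N}\varphi(|\bz|^2)\,d\bz=\kappa\int_0^\infty u^{N/2-1}\varphi(u)\,du$ with a constant $\kappa>0$. Since $f\ge0$, we have $f'=0$ almost everywhere on $\{f=0\}$. Tonelli's theorem and the Cauchy--Schwarz inequality give
\[
\kappa\int_0^\infty u^{N/2-1}\bar f(u)\,du=\frac{2\kappa}{N}\int_0^\infty v^{N/2}|f'(v)|\,dv
=\frac2N\,\E\left(R^2|g(R^2)|\right)\le\frac{2\sqrt{J_2}}{N}.
\]
In particular, $\bar f$ is finite on $(0,\infty)$. Hence $f$ has a limit at infinity, which is zero because $f(|\bz|^2)$ is integrable. It follows that $f(u)=-\int_u^\infty f'(v)\,dv\le\bar f(u)$. By Fubini's theorem, the two equalities above remain valid with $f$, $-f'$ and $-g$ in place of $\bar f$, $|f'|$ and $|g|$. This yields $1=-(2/N)\E(R^2g(R^2))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:F}:]
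We follow the standard computation for elliptical models (see \citet{Mit}, \citet{LLT} and, for complex data, \citet{BA}). Write $\bz=R\be$, where $\be$ is uniform on the unit sphere of $\R^N$ and independent of $R$. Applying this decomposition to a standard normal vector, for which $\E(R^2)=N$ and $\E(R^4)=N(N+2)$, we find for symmetric $\bA$ that
\[
\E(\be\be^\top)=\frac1N\bI,\qquad \E\left((\be^\top\bA\be)^2\right)=\frac{2\tr(\bA^2)+(\tr\bA)^2}{N(N+2)}.
\]
The score $s_1$ is odd in $\bz$ and $s_2$ is even, so $\bF$ is block-diagonal. Squaring \eqref{s1} and \eqref{s2} and using the last assertion of Lemma~\ref{lem}, we obtain
\[
\E\left(s_1(\bh)^2\right)=\frac{4J_1}{N}|\bw|^2,\qquad
\E\left(s_2(\bH)^2\right)=J_2\,\frac{2\tr(\bA^2)+(\tr\bA)^2}{N(N+2)}-\frac{(\tr\bA)^2}{4}.
\]
For block-diagonal $\bU$ we have $|\bw|^2=\bh^\top\bW\bh$, $\tr\bA=\vc(\bW)^\top\vc(\bH)$ and
\[
\tr(\bA^2)=\sum_{i=1}^n\tr(\bW_i\bH\bW_i\bH)=\vc(\bH)^\top\left(\sum_{i=1}^n\bW_i\otimes\bW_i\right)\vc(\bH).
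\]
Substituting $\vc\bH=\bG_p\vech\bH$ gives the quadratic forms of the stated matrices.
\end{proof}

\end{document}
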